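# Cautious Monotonicity and Noise in Smooth Classification: Optimal Rates for Classifiers Closed under Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is *cautiously monotonic* if adding its own predictions to its casebase never changes it. Paulino-Passos and Toni studied this property for case-based reasoning with abstract argumentation, and left open how it affects learning under noise. We determine its cost, over all classifiers, in the following model. The casebase is a Poisson sample of mean size $n$ on $[0,1]^d$, with an unknown density bounded above and below. The outcome probability has Hölder smoothness $\beta>1$, and its gradient is bounded away from zero near the decision boundary. We prove that the minimax excess risk of cautiously monotonic classifiers is of order
$$n^{-2\beta/(2\beta+d+\max\{0,\,\beta/2-1\})}.$$
The property therefore costs only a constant factor when $\beta\le2$, and a power of $n$ when $\beta>2$. The lower bound also holds for arbitrary classifiers after one round of self-training on adversarially chosen inputs. The upper bound is attained by a deterministic, computationally inefficient classifier that knows the model's parameters but not $n$. In the one-dimensional logistic model with unknown input density, the optimal rate is $n^{-4/5}$, whereas maximum likelihood attains $n^{-1}$. In that model, cautiously monotonic classifiers with a bounded number of decision intervals cannot improve on $n^{-2/3}$ by more than a logarithmic factor.

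## 1 Introduction

In *case-based reasoning*, the answer given to a new case may itself be stored as a past case. Courts do this when decisions become precedents, and learning systems do it when they are trained on their own predictions. It is natural to require that a case decided exactly as predicted should leave every other prediction intact. This is *cautious monotonicity*, a basic postulate of non-monotonic reasoning (Gabbay 1985; Kraus, Lehmann, and Magidor 1990).

Paulino-Passos and Toni (2021) formulated the postulate for arbitrary classifiers and observed that it amounts to closure under self-training. They showed that the argumentation-based classifier AA-CBR (Čyras, Satoh, and Toni 2016) violates it, so that a litigant can change an outcome by choosing the order in which cases are heard. They then defined a variant, cAA-CBR, which satisfies it. They left open the consequences for learnability, in particular under noise.

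Behind this comparison of two systems lies a question about the postulate itself: *how well can any cautiously monotonic classifier learn from noisy cases?* One might expect no loss, since the postulate only asks the classifier to ignore cases that agree with it. However, under noise the number of such cases is evidence about where the decision boundary lies.

We answer the question for Poisson samples of mean size $n$ on $[0,1]^d$, with an unknown density bounded above and below, a $\beta$-smooth outcome probability ($\beta>1$), and a non-degenerate decision boundary. Without the postulate, the optimal excess risk is of order $n^{-2/(2+d/\beta)}$ (see Audibert and Tsybakov 2007). We prove that with the postulate the exponent becomes
$$\frac{2}{\,2+\dfrac{d-1}{\beta}+\dfrac1{\min\{\beta,2\}}\,}.$$
Informally, a cautiously monotonic classifier can use all the smoothness along the decision boundary, but only two derivatives across it.

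Giving up the postulate does not avoid this loss if self-labelled cases can enter the casebase unmarked. The same lower bound holds for every classifier once an adversary may choose inputs for it to label and store. Thus, in this model, cautious monotonicity is a rate-optimal defence against that form of manipulation.

As a case study, we consider the logistic model with one input of unknown density. The optimal rate is $n^{-4/5}$, strictly between the rates of empirical risk minimisation and maximum likelihood. We show that attaining it requires at least of the order of $n^{2/5}/\log n$ decision intervals, although the best prediction rule is a single threshold.

The main lower bound is proved in the text. The remaining proofs are in the appendix.

## 2 Motivating illustration

This section is informal, and later proofs do not depend on it.

**Example 1** (Three classifiers). Suppose that a case is characterised by the strength $x\in[0,1]$ of the evidence, and that the log-odds of a conviction are $x-\theta$. The best prediction is a conviction exactly when $x>\theta$.

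With the usual order on $[0,1]$, cAA-CBR predicts the outcome of the nearest past case below $x$. It therefore copies the noise, and its excess risk does not tend to zero.

A second classifier enumerates the rational thresholds and takes the first one with the fewest errors on the casebase. It is cautiously monotonic, since a self-labelled case adds no error to the winner and removes none from its rivals. Its excess risk is of order $n^{-2/3}$ (Manski 1975; Kim and Pollard 1990; Massart and Nédélec 2006).

Finally, logistic regression attains $n^{-1}$. It is not cautiously monotonic, since adding convictions that it already predicts moves its threshold.

**Example 2** (Routine cases). Consider two jurisdictions, with thresholds $\frac12+\delta$ and $\frac12-\delta$. Call a case *routine* if it lies farther than $\gamma$ from $\frac12$ and has the more likely outcome. We can choose the densities of $x$ so that, outside this window, non-routine cases arise at the same rate in both jurisdictions. Outside the window, the jurisdictions then differ only by about $n\delta$ routine cases. Inside it, they are hard to tell apart if $n\gamma\delta^2$ is small.

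If a classifier predicts those routine cases correctly, cautious monotonicity obliges it to ignore them. It then confuses the jurisdictions, at a cost of about $\delta^2$. To notice the difference, it must decide wrongly a fraction $1/(n\delta)$ of the easy inputs, at a cost of about $\gamma/(n\delta)$. Taking $\delta\approx n^{-2/5}$ and $\gamma\approx n^{-1/5}$ makes both costs $n^{-4/5}$.

## 3 Preliminaries

**Classifiers.** Let $X=[0,1]^d$ and $Y=\{-1,+1\}$. A *case* is an element of $X\times Y$, and a *casebase* is a finite set of cases. A *classifier* $\mathbb C$ assigns to each casebase $D$ a function $h_D:X\to Y$, with $h_D(x)$ jointly measurable in $(D,x)$.

**Definition 3** (Paulino-Passos and Toni 2021). A classifier is *cautiously monotonic* iff $h_{D\cup\{(x,h_D(x))\}}=h_D$ for all $D$ and $x$.

By induction, any finite set of cases agreeing with $h_D$ can then be added without effect. Those authors prove that, for classifiers, this property is equivalent to each of cut, cumulativity and rational monotonicity. Our results thus apply to all four.

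**Poisson processes.** We use the standard independence, superposition and marking properties (Kingman 1993). If $D$ is a Poisson process with finite intensity $\lambda$ and $u$ is bounded, then
$$\mathbb E\exp\sum_{\alpha\in D}u(\alpha)=\exp\int(e^u-1)\,d\lambda. \tag{1}$$
The sum has mean $\int u\,d\lambda$ and variance $\int u^2d\lambda$. By Bernstein's inequality, it deviates from its mean by more than $a$ with probability at most
$$2\exp\Big(-\frac{a^2}{2\int u^2d\lambda+2a\|u\|_\infty/3}\Big).$$
The Kullback–Leibler (KL) divergence between Poisson processes with intensity functions $\lambda$ and $\mu$ is $\int(\lambda\log(\lambda/\mu)-\lambda+\mu)$. Two Bernoulli laws whose log-odds differ by $a$ have KL divergence at most $a^2/8$.

**Notation.** We write $|W|$ for the volume of $W\subseteq X$, and set $\operatorname{sign}0=1$. Logarithms are natural, and $H_2$ is the binary entropy. Positive constants $c,C$ may change from line to line. They, and the meaning of "large", depend only on the parameters $d,\beta,L$ below.

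## 4 Statistical analysis of classifiers

We describe the source of cases by a pair $P=(p,f)$. Here $p$ is the density of inputs, and the outcome at $x$ is $y$ with probability $(1+yf(x))/2$.

**Definition 4.** Fix $\beta>1$ and $L\ge2$. A pair of measurable functions $p:X\to\mathbb R$ and $f:X\to[-1,1]$ is *admissible* iff:

1. $1/L\le p\le L$;
2. the partial derivatives of $f$ of order less than $\beta$ exist and are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$;
3. $|f|+\|\nabla f\|\ge1/L$ everywhere.

The model $\mathcal P(\beta,L)$ consists of the admissible pairs with $\int p=1$.

The casebase at time $n$ is a Poisson process $D$ with intensity $np(x)(1+yf(x))/2$. When $\int p=1$, it consists of a Poisson$(n)$ number of independent cases. The *excess risk* of $h:X\to Y$ is
$$\mathcal E_P(h)=\int_X|f|\,\mathbf 1\{hf<0\}\,p\,dx,$$
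which is then its error probability minus the least possible error probability. We put $R_n(\mathbb C,P)=\mathbb E\,\mathcal E_P(h_D)$.

**Definition 5.** A *docket* is a measurable, possibly randomised, rule that selects a finite set $F\subseteq X$ after seeing $D$. It produces the casebase
$$D^+=D\cup\{(x,h_D(x)):x\in F\}.$$
The *risk after self-training* $R_n^+(\mathbb C,P)$ is the supremum of $\mathbb E\,\mathcal E_P(h_{D^+})$ over all dockets.

The empty docket shows that $R_n^+\ge R_n$. Equality holds for cautiously monotonic classifiers. To state the main result, put
$$\kappa=\max\{1,\beta/2\},\qquad\Lambda=2\beta+d-1+\kappa,\qquad r_n=n^{-2\beta/\Lambda}.$$

**Theorem 6.** *Let $d\ge1$ and $\beta>1$, and let $L$ exceed a constant depending only on $d$ and $\beta$.*

1. *For all large $n$, every classifier $\mathbb C$ satisfies $\sup_{P\in\mathcal P(\beta,L)}R_n^+(\mathbb C,P)\ge c\,r_n$. In particular, every cautiously monotonic classifier satisfies $\sup_{P\in\mathcal P(\beta,L)}R_n(\mathbb C,P)\ge c\,r_n$.*
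2. *There is a cautiously monotonic classifier $\mathbb C^*$, depending only on $d,\beta,L$, such that $\sup_{P\in\mathcal P(\beta,L)}R_n(\mathbb C^*,P)\le C\,r_n$ for all large $n$.*

In part 1 the classifier may be chosen with knowledge of $n$. The bound is proved for an average over a fixed finite family of distributions, so it also covers random mixtures of cautiously monotonic classifiers.

## 5 Cautious monotonicity under noise

We now make Example 2 precise, using many copies of it side by side.

**Hard distributions.** Write $t=x_1-\frac12$. Fix $0<2\delta\le\gamma\le\frac14$, and call $\{|t|\le\gamma\}$ the *window*. Partition $X$ into $K$ *columns* of equal volume, each the product of $[0,1]$ with a subset of $[0,1]^{d-1}$.

Let $\psi_k:X\to[0,1]$ be measurable, vanish outside column $k$, and be invariant under the reflection $t\mapsto-t$. Assume that each set
$$\Gamma_k=\{x:|t|\le\delta/2,\ \psi_k(x)=1\}$$
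has volume at least $2^{1-d}\delta/K$. For $\xi\in\{-1,+1\}^K$, define $P_\xi=(p_\xi,f_\xi)$ by
$$z_\xi=t+\delta\sum_k\xi_k\psi_k,\qquad f_\xi=\tanh(z_\xi/2),\qquad
p_\xi=\frac1Z\begin{cases}1&|t|\le\gamma,\\[2pt]\dfrac{1+e^{|z_\xi|}}{1+e^{|t|}}&|t|>\gamma.\end{cases}$$
Thus $z_\xi$ is the log-odds of outcome $+1$. Changing $\xi_k$ reflects $|z_\xi|$ within column $k$, so the normalising constant $Z$ does not depend on $\xi$. Also $e^{-\delta}\le Z\le e^\delta$ and $\frac12\le p_\xi\le2$.

Outside the window we have $\operatorname{sign}z_\xi=\operatorname{sign}t$, and the intensity of cases is
$$\frac nZ\cdot\frac{1}{1+e^{|t|}}\ \text{ at }(x,-\operatorname{sign}t),\qquad
\frac nZ\cdot\frac{e^{|z_\xi|}}{1+e^{|t|}}\ \text{ at }(x,\operatorname{sign}t). \tag{2}$$
Only the second expression, that of the routine cases, depends on $\xi$. Moreover, $|f_\xi|\ge\tanh(\gamma/4)\ge\gamma/5$ outside the window. Hence the set $M(h)=\{x:|t|>\gamma,\ h(x)\ne\operatorname{sign}t\}$ satisfies
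$$|M(h)|\le10\,\mathcal E_{P_\xi}(h)/\gamma. \tag{3}$$

**Lemma 7.** *If $n\gamma\delta^2\le K/10$, then every classifier satisfies*
$$2^{-K}\sum_\xi R_n^+(\mathbb C,P_\xi)\ge c\min\Big\{\delta^2,\frac{\gamma K}{n\delta}\Big\}.$$
*If in addition all $\psi_k$ vanish outside the window, then $2^{-K}\sum_\xi R_n(\mathbb C,P_\xi)\ge c\delta^2$.*

*Proof.* Let $\xi$ be uniformly random. Let $\lambda_k^\pm$ be the intensity (2) on the part of column $k$ outside the window when $\xi_k=\pm1$. Put $\nu_k^\pm=\max\{\lambda_k^\pm-\lambda_k^\mp,0\}$. By (2), $\nu_k^\pm$ is supported on routine cases and is at most $n(e^\delta-e^{-\delta})/Z\le3n\delta$.

Given $\xi$, generate the following independent Poisson processes:

- $D_{\rm in}$, the cases in the window under $P_\xi$;
- $D_{\rm out}$, with intensity $\sum_k\min\{\lambda_k^+,\lambda_k^-\}$;
- $F_k^+$ and $F_k^-$, with intensities $\nu_k^+$ and $\nu_k^-$, for each $k$.

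Let $U$ be this entire collection. Then
$$D=D_{\rm in}\cup D_{\rm out}\cup\bigcup_kF_k^{\xi_k}$$
is a casebase drawn from $P_\xi$. Given $\xi$, it is independent of the unused sets $F_k^{-\xi_k}$.

*The docket.* Call column $k$ *blocked* if some case in $F_k^{-\xi_k}$ disagrees with $h_D$. The docket submits the inputs of $F_k^{-\xi_k}$ for each unblocked column. These inputs receive exactly the outcomes they have in $F_k^{-\xi_k}$.

Let $\pi$ be the probability of being blocked, averaged over the columns. By (3),
$$K\pi\le3n\delta\,\mathbb E|M(h_D)|\le\frac{30n\delta}{\gamma}\,2^{-K}\sum_\xi R_n(\mathbb C,P_\xi).$$
If $\pi>1/50$, this proves the first claim. Assume from now on that $\pi\le1/50$.

*The information in $D^+$.* Let $B_k=\xi_k$ if column $k$ is blocked, and $B_k=0$ otherwise. In an unblocked column, $D^+$ contains both $F_k^+$ and $F_k^-$. In a blocked column it contains only $F_k^{B_k}$. Thus $D^+$ is a function of $(U,B)$, and its mutual information with $\xi$ satisfies
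$$I(\xi;D^+)\le I(\xi;U)+H(B).$$

The components of $U$ other than $D_{\rm in}$ are jointly independent of $(\xi,D_{\rm in})$. Compare $D_{\rm in}$ with the process on the window having the same input intensity and log-odds $t$. Mutual information is at most the largest KL divergence to a fixed reference law, so
$$I(\xi;U)\le\frac nZ\cdot2\gamma\cdot\frac{\delta^2}8\le\frac K{20}.$$
By subadditivity and concavity of entropy, $H(B)\le K(H_2(\pi)+\pi\log2)\le0.12K$. Therefore $I(\xi;D^+)\le0.17K$.

*Decoding.* Let $\hat\xi_k$ be the value that $h_{D^+}$ takes on at least half of $\Gamma_k$, with ties resolved as $+1$. Let $\varepsilon$ be the average over $k$ of $\Pr(\hat\xi_k\ne\xi_k)$. Fano's inequality, applied to each coordinate, gives
$$K(\log2-H_2(\varepsilon))\le I(\xi;D^+)\le0.17K.$$
Hence $\varepsilon\ge1/5$. On $\Gamma_k$ we have $\xi_kf_\xi\ge\delta/5$, so each incorrect $\hat\xi_k$ contributes at least $c\delta^2/K$ to $\mathcal E_{P_\xi}(h_{D^+})$. The expected excess risk is thus at least $c\delta^2$.

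If all $\psi_k$ vanish outside the window, then all $F_k^\pm$ are empty. In that case $\pi=0$ and $D^+=D$, which gives the second claim. ∎

*Proof of Theorem 6, part 1.* Put $b=1/\lceil n^{1/\Lambda}\rceil$, $\delta=b^\beta/4$ and $\gamma=b^\kappa$. Use the $K=b^{1-d}$ columns whose bases are cubes of side $b$. For large $n$ we have $2\delta\le\gamma\le\frac14$ and
$$cK\le n\gamma\delta^2\le K/16.$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, even in its first coordinate, supported in $(-\frac12,\frac12)^d$, and equal to $1$ on $[-\frac14,\frac14]^d$. Let $\psi_k(x)=\psi((x-o_k)/b)$, where $o_k$ is the centre of column $k$. The sets $\Gamma_k$ have the required volume.

The supports of the $\psi_k$ are disjoint, so the $\beta$-Hölder norm of $\delta\sum_k\xi_k\psi_k$ is bounded in terms of $d$ and $\beta$. Its gradient is $O(b^{\beta-1})$, so $\partial_1z_\xi\ge\frac12$ for large $n$. Thus every $P_\xi$ lies in $\mathcal P(\beta,L)$, provided $L$ exceeds a constant depending on $d$ and $\beta$.

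If $\beta\le2$, then $\gamma=b$ and the second claim of Lemma 7 applies. If $\beta>2$, then $\gamma K/(n\delta)\ge\gamma^2\delta=4\delta^2$ and the first claim applies. Either way the bound is $c\delta^2\ge c\,r_n$. ∎

## 6 An optimal cumulative classifier

The lower bound suggests that a cautiously monotonic classifier must pay for information about routine cases by deciding some easy inputs wrongly. We give a general method for making this exchange, and then an estimator that uses it economically.

At first we allow a random seed and a known time $N$, and we work with admissible pairs whose $p$ need not integrate to one. The seed and the knowledge of time are removed at the end.

**Queries.** The following model isolates the information we will use.

**Definition 8.** A *procedure* has access to two independent Poisson casebases $D_1,D_2$, each with intensity $Np(x)(1+yf(x))/8$. It makes a bounded number of *queries* $(i,a)$, where $i\in\{1,2\}$ and $a:X\times Y\to[0,\infty)$ is bounded and measurable.

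The answer to a query is $\log G$. Given the casebases and earlier answers, $G$ is geometric on $\{1,2,\dots\}$ with success probability $\exp(-\sum_{\alpha\in D_i}a(\alpha))$.

Each query is determined by the earlier answers, and so is the final measurable output $g:X\to Y$. The *load* $A(x)$ is the sum of $\max_ya(x,y)$ over the queries made. The *cost* of the procedure is
$$\mathbb E\Big[\mathcal E_P(g)+\int_X|f|\min\{1,A\}\,p\,dx\Big].$$

An answer reveals the sum $S=\sum_{\alpha\in D_i}a(\alpha)$ up to a *noise* $\zeta=\log G-S$ of constant size:
$$\Pr(|\zeta|>u)\le2e^{-u}. \tag{4}$$
Indeed, the upper tail follows from Markov's inequality and $\mathbb EG=e^S$. The lower tail follows because each value of $G$ has probability at most $e^{-S}$.

To turn a procedure into a classifier, partition $X$ into at least $N^3$ equal cubes, called *pixels*, and write $[x]$ for the pixel of $x$. From the binary digits of a uniform seed $\omega\in[0,1)$, generate for each pixel $\pi$:

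- a uniform mark $(i_\pi,y_\pi)\in\{1,2\}\times Y$;
- exponential variables $T_{\ell,j,\pi}$ of mean one, for all $\ell,j\ge1$.

All these variables are independent.

> **Algorithm 1:** the classifier $\mathbb C_\omega$ on a casebase $D$.
>
> 1. Run the procedure. When its $\ell$-th query is $(i,a)$, form the sets
> $$\mathcal V_{\ell,j}=\{(x,y):i_{[x]}=i,\ y_{[x]}=y,\ T_{\ell,j,[x]}<a(x,y)\}.$$
> Answer $\log G_\ell$, where $G_\ell$ is the first $j$ with $D\cap\mathcal V_{\ell,j}=\varnothing$.
> 2. Let $g$ be the output and $\mathcal V=\bigcup_\ell\mathcal V_{\ell,G_\ell}$.
> 3. Predict $g(x)$ if $(x,g(x))\notin\mathcal V$, and $-g(x)$ otherwise.

For almost every seed, the searches terminate on every casebase. For the other seeds we use a constant classifier. The idea is that only a case in $\mathcal V$ can change an answer, and the classifier never predicts such a case.

**Theorem 9.** *For every procedure, each $\mathbb C_\omega$ is cautiously monotonic. For every admissible $P$, the average $\int_0^1R_N(\mathbb C_\omega,P)\,d\omega$ is at most the cost of the procedure plus $C/N$.*

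**Local fits.** Let $\Pi$ be the space of polynomials of degree less than $\beta$. For $W\subseteq X$ of positive volume, we use two bases of $\Pi$.

The first, $(\varphi_j)$, is orthonormal in $L^2(W,dx)$. The second, $(\chi_k)$, is an Auerbach basis for the supremum norm on $W$. This means that $\sup_W|\chi_k|=1$, and that every $q=\sum_k\theta_k\chi_k$ has $|\theta_k|\le\sup_W|q|$. Every finite-dimensional normed space has such a basis.

> **Algorithm 2:** $\mathit{fit}(i,W,\tau)$.
>
> 1. Define the *test functions* $u_j(x,y)=\mathbf 1_W(x)\varphi_j(x)y$ and $u_{jk}(x,y)=\mathbf 1_W(x)\varphi_j(x)\chi_k(x)$. Put $\sigma=\tau/(N\sqrt{|W|})$.
> 2. For each test function $u$, query $(i,\sigma\max\{u,0\})$ and $(i,\sigma\max\{-u,0\})$. Let $\hat u$ be the first answer minus the second, divided by $\sigma N$.
> 3. Return $\sum_k\theta_k\chi_k$, where the $\theta_k\in[-2,2]$ minimise $\max_j|\sum_k\theta_k\hat u_{jk}-\hat u_j|$.

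**The procedure.** Let $b$ be the power of $\frac12$ with $1\le Nb^\Lambda<2^\Lambda$. Put $\delta=b^\beta$ and $\gamma=b^\kappa$. We first locate the decision boundary to within about $\gamma$, and then make precise queries only in that neighbourhood. The constant $C_0$, depending on $d,\beta,L$, is fixed in Appendix A.2.

> **Algorithm 3:** learning by queries.
>
> *Phase 1.* Start by visiting $X$. On visiting a dyadic cube $Q$ of side $s$, compute $q_Q=\mathit{fit}(1,Q,s^{-\kappa}\log N)$.
>
> - If $\inf_Q|q_Q|>C_0s^\kappa$, set $g=\operatorname{sign}q_Q$ on $Q$.
> - Otherwise call $Q$ *undecided*. If $s>b$, visit its $2^d$ children.
>
> *Phase 2.* For each undecided cube $Q$ of side $b$, put $W_Q=\{x\in Q:|q_Q(x)|\le3C_0\gamma\}$.
>
> - Set $g=\operatorname{sign}q_Q$ on $Q\setminus W_Q$.
> - If $|W_Q|>0$, compute $\tilde q_Q=\mathit{fit}(2,W_Q,1/\delta)$ and set $g=\operatorname{sign}\tilde q_Q$ on $W_Q$. Otherwise set $g=1$ there.

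**Theorem 10.** *For large $N$ and every admissible pair, Algorithm 3 has cost at most $Cr_N$.*

**Removing the seed.** A cautiously monotonic classifier cannot simply read $N$ from the size of its casebase, because self-training changes that size. We instead obtain both $N$ and $\omega$ from cases on which the classifier is wrong.

Let $\mathbb C_{N,\omega}$ be the classifier given by Algorithms 1–3 with $40L^2$ in place of $L$. When $N$ is too small for Theorem 10, let it be constant. For $j\ge2$, put
$$S_j=\{x:2^{-j}\le x_1<2^{1-j}\},\qquad M_j=S_j\times\{(-1)^j\},\qquad X_j=\{x:x_1\ge2^{1-j}\}.$$

**Definition 11.** Given $D$, let $J$ be the largest $j$ such that $M_j$ contains at least $2^{j/9}$ cases of $D$. Set
$$N=2^{10J/9},\qquad\omega=\Big(2^J\sum_{(x,y)\in D\cap M_J}x_1\Big)\bmod1.$$
The classifier $\mathbb C^*$ predicts $-(-1)^j$ on $S_j$ for $j\ge J$, and $+1$ where $x_1=0$. On $X_J$, it applies $\mathbb C_{N,\omega}$ to the cases in $X_J$, after stretching the first coordinate affinely so that $X_J$ becomes $X$.

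If there is no such $J$, it predicts $-(-1)^j$ on every $S_j$ and $+1$ elsewhere.

Appendix A.3 shows that $\mathbb C^*$ satisfies part 2 of Theorem 6.

## 7 Case study

We return to logistic regression. For $L\ge2$, let $\mathcal L(L)$ consist of the distributions with $1/L\le p\le L$ and log-odds $w\cdot x+w_0$, where $1/L\le\|w\|\le L$ and $|w_0|\le L$. Maximum likelihood has the usual parametric excess risk $O(1/n)$ in this model.

**Corollary 12.** *For large $n$, every classifier satisfies $\sup_{P\in\mathcal L(L)}R_n^+(\mathbb C,P)\ge cn^{-4/5}$. For cautiously monotonic classifiers, the same holds for $R_n$. Conversely, if $d=1$, some cautiously monotonic classifier has risk $O(n^{-4/5})$ uniformly over $\mathcal L(L)$. For every $d$ and $\varepsilon>0$, some such classifier has uniform risk $O(n^{-4/5+\varepsilon})$.*

*Proof.* For the lower bound, apply Lemma 7 with $K=1$, $\psi_1=1$, $\delta=n^{-2/5}$ and $\gamma=n^{-1/5}/10$.

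For every $\beta\ge2$, the model $\mathcal L(L)$ is contained in some $\mathcal P(\beta,L')$. Theorem 6 gives the exponent $4\beta/(5\beta+2d-2)$. This equals $4/5$ when $d=1$, and tends to $4/5$ as $\beta\to\infty$. ∎

The classifier of Section 6 has very fragmented decision regions. Our last result shows that fragmentation is necessary. Say that $h:[0,1]\to Y$ has *at most $V$ pieces* if $[0,1]$ can be partitioned into at most $V$ intervals on each of which $h$ is constant.

**Theorem 13.** *Let $d=1$, let $n$ be large, and let $V\ge1$ be an integer. Suppose that $\mathbb C$ is cautiously monotonic and that, under every $P\in\mathcal L(L)$, the function $h_D$ at time $n$ has at most $V$ pieces with probability at least $0.99$. Then*
$$\sup_{P\in\mathcal L(L)}R_n(\mathbb C,P)\ge c\,(n^2V\log n)^{-1/3}.$$

For bounded $V$, the rate $n^{-2/3}$ of Example 1 is therefore best possible up to a logarithmic factor. The rate $n^{-4/5}$ requires $V$ to be at least of order $n^{2/5}/\log n$.

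This also bounds the size of argumentation frameworks. On the ordered set $[0,1]$, AA-CBR applied to $V-1$ retained cases has at most $V$ pieces. Theorem 13 thus applies to every way of making it cautiously monotonic by selecting a subset of the casebase.

## 8 Related work and discussion

The closest work is that of Paulino-Passos and Toni (2021), from which we take the postulate for classifiers, its reading as closure under self-training, and the concern with manipulation. Their notion of noise tolerance concerns conflicting outcomes for identical characterisations. Ours concerns excess risk.

For noise-free data, closely related conditions include locality in violator spaces (Gärtner et al. 2008), stability of compression schemes (Bousquet et al. 2020), and collusion-freeness in teaching (Goldman and Mathias 1996). Lemma 7 is a statistical version of a familiar consequence of cumulativity: two sets of premises that entail each other have the same conclusions (Kraus, Lehmann, and Magidor 1990). The same argument underlies the no-clash condition of Kirkpatrick, Simon, and Zilles (2019).

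Our use of local polynomials and of a hypercube of perturbations is standard (Tsybakov 2009). The benchmark $n^{-2\beta/(2\beta+d)}$ is the rate of Audibert and Tsybakov (2007) for margin exponent one. Our proofs recover it in the present model if $\kappa$ is replaced by $1$ and the load is ignored. An estimation error of $n^{-2/5}$ also occurs for the smoothed maximum score estimator (Horowitz 1992), where it improves under stronger smoothness assumptions. The barrier here persists even for an exactly logistic model.

Several recent papers study learning from a system's own predictions. Dmitriev et al. (2025) characterise mistake bounds when earlier predictions can be replayed. Amin et al. (2026) study PAC learning when a fraction of the labels comes from the previous model. Their algorithms already use two ideas that appear here: a label disagreeing with the model is informative, and deliberately random predictions can buy information. Larsen, Pabbaraju, and Shetty (2026) study adversarial insertion of correct labels. These classification results concern noise-free target concepts. That apparently helpful changes can destroy statistical information was shown for community detection by Moitra, Perry, and Wein (2016).

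Definition 8 is modelled on the noisy sums of differential privacy (Dwork et al. 2006). Describing data by a suitable member of a fixed list of sets goes back at least to approximate membership testing (Carter et al. 1978), and counting through hashes to Flajolet and Martin (1985). We use these ideas to make the set of cases that can change the classifier both small and explicitly known to it.

## 9 Conclusion

For Poisson samples with an unknown density bounded above and below and a smooth, non-degenerate decision boundary, we have determined the optimal rate of cautiously monotonic classification. The postulate leaves the rate unchanged for $1<\beta\le2$ and slows it for $\beta>2$. The resulting rate is also optimal for arbitrary classifiers exposed to adversarial self-training.

Our lower bounds vary the input density, so they do not cover the case where it is known. Our classifier needs $\beta$ and $L$, and the searches in Algorithm 1 can take time exponential in a power of $n$. It remains open whether a polynomial-time cautiously monotonic classifier can attain these rates, and whether one with useful argumentative explanations can do so.

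## A Proofs of theorems

### A.1 Proof of Theorem 9

**Termination.** There are finitely many pixels. Thus, for almost every seed and all integers $\ell,B$, some $j$ has $T_{\ell,j,\pi}\ge B$ for every pixel $\pi$. Queries are bounded, so each search eventually reaches an empty set $\mathcal V_{\ell,j}$. There are only countably many sequences of answers, so the prediction is jointly measurable in $(\omega,D,x)$.

**Cautious monotonicity.** For each $x$, the set $\mathcal V$ can contain only the case $(x,y_{[x]})$. Step 3 therefore ensures that $(x,h_D(x))\notin\mathcal V$.

Add this case to $D$, and suppose inductively that the first $\ell-1$ answers are unchanged. The $\ell$-th query is then unchanged. The enlarged casebase still meets $\mathcal V_{\ell,j}$ for $j<G_\ell$ and still misses $\mathcal V_{\ell,G_\ell}$, so the $\ell$-th answer is unchanged too. Hence $g$, $\mathcal V$ and $h_D$ are all unchanged.

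**Risk.** Consider an ideal experiment in which each case $(x,y)$ of $D$ receives its own independent uniform mark $(i,y')$, and is placed in $D_i$ if $y=y'$. By the marking property, $D_1$ and $D_2$ are distributed as in Definition 8. Let the queries be answered as in that definition.

Now fix a casebase $D$ with no two cases in the same pixel. In Algorithm 1, its cases also have independent uniform marks. Given these marks and the earlier answers, the events $D\cap\mathcal V_{\ell,j}=\varnothing$, for $j\ge1$, are independent. Each has probability $\exp(-\sum_{\alpha\in D_i}a(\alpha))$. So, given $D$, the answers have the same law as in the ideal experiment.

If the pixel $[x]$ contains no case of $D$, its variables do not affect the answers. Given $D$ and the answers, each $T_{\ell,G_\ell,[x]}$ is therefore still exponential. Since $1-e^{-a}\le a$, a union bound gives
$$\Pr\big(h_D(x)\ne g(x)\mid D,\text{answers}\big)\le\min\{1,A(x)\}.$$

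Two cases share a pixel with probability at most $L^2/N$. The expected volume of the occupied pixels is at most $L/N^2$. Finally, excess risks are at most $L$, and
$$\mathcal E_P(h_D)\le\mathcal E_P(g)+\int|f|\,\mathbf 1\{h_D\ne g\}\,p\,dx.$$
Taking expectations proves the theorem. ∎

### A.2 Proof of Theorem 10

We need two lemmas. The first describes the decision boundary.

**Lemma 14.** *There is $s_0>0$ such that the following hold for every admissible $f$.*

1. *On any cube in $X$ of side at most $s_0$ that meets $\{|f|\le1/(2L)\}$, some partial derivative of $f$ has constant sign and absolute value at least $c$.*
2. *The set $\{|f|\le u\}$ has volume at most $Cu$ for every $u>0$.*

*Proof.* At a point with $|f|\le1/(2L)$, some partial derivative has absolute value at least $1/(2L\sqrt d)$. As $\beta>1$, the gradients have a common modulus of continuity, which gives part 1.

For part 2 with $u\le1/(2L)$, cover $X$ by boundedly many cubes of side at most $s_0$. In each cube meeting the set, integrate first along the direction given by part 1. For larger $u$ the claim is trivial. ∎

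The second lemma concerns one call $q=\mathit{fit}(i,W,\tau)$. Let $\zeta^*$ be the largest absolute noise in its answers. With $\lambda_i$ the intensity of $D_i$, let
$$\Delta=\max_u\frac1N\Big|\sum_{\alpha\in D_i}u(\alpha)-\int u\,d\lambda_i\Big|,$$
where $u$ ranges over its test functions.

**Lemma 15.** *The load of this call vanishes outside $W$ and has integral at most $C\tau/N$. If $q^*\in\Pi$ and $\sup_W|f-q^*|\le\eta\le1$, then*
$$\|q-q^*\|_{L^2(W)}\le C\Big(\Delta+(\eta+\zeta^*/\tau)\sqrt{|W|}\Big).$$

*Proof.* There are boundedly many queries, each dominated by some $\sigma\mathbf 1_W|\varphi_j|$. Since $\int_W|\varphi_j|\le\sqrt{|W|}$, the claim about the load follows.

The numbers $\hat u_j$ and $\hat u_{jk}$ differ from $\frac14\int_W\varphi_jfp$ and $\frac14\int_W\varphi_j\chi_kp$, respectively, by at most
$$\epsilon=\Delta+2\zeta^*\sqrt{|W|}/\tau.$$
Consequently, for any $q'=\sum_k\theta_k\chi_k$ with all $|\theta_k|\le2$, the objective in step 3 differs by at most $C\epsilon$ from
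$$\frac14\max_j\Big|\int_W\varphi_j(q'-f)p\Big|.$$
For $q'=q^*$, this quantity is at most $C\eta\sqrt{|W|}$. Also $\sup_W|q^*|\le2$, so the coefficients of $q^*$ are feasible. By optimality of $q$ and the triangle inequality, $v=q-q^*$ satisfies
$$\max_j\Big|\int_W\varphi_jvp\Big|\le C\big(\epsilon+\eta\sqrt{|W|}\big).$$
Expanding $v$ in the orthonormal basis gives
$$L^{-1}\|v\|_{L^2(W)}^2\le\int_Wv^2p=\sum_j\langle v,\varphi_j\rangle\int_W\varphi_jvp\le C\|v\|_{L^2(W)}\big(\epsilon+\eta\sqrt{|W|}\big).\qquad∎$$

We now prove the theorem. The choice of $b$ gives
$$N^{-1}\le\delta^2\gamma b^{d-1},\qquad\gamma\le b,\qquad\gamma^2\le\delta,\qquad\delta^2\le Cr_N. \tag{5}$$
For each dyadic cube $Q$ of side $s$, choose $q_Q^*\in\Pi$ with $\sup_Q|f-q_Q^*|\le\min\{1,Cs^\beta\}$. Either a Taylor polynomial or zero will do. By scaling and equivalence of norms on $\Pi$,
$$\sup_Q|q|^2\le\frac C{|Q|}\int_Qq^2\qquad(q\in\Pi). \tag{6}$$
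The same inequality holds for restrictions of polynomials to line segments, with length in place of volume.

**Phase 1.** Since $1+\kappa<2\beta$, for large $N$ and $b\le s\le1$ we have
$$Ns^{d+2\kappa}\ge b^{1+\kappa-2\beta}\ge\log N. \tag{7}$$
There are at most $2N$ dyadic cubes of side at least $b$. Fix their bases in advance. By (6), their test functions satisfy $\|u\|_\infty\le C|Q|^{-1/2}$, and also $\int u^2d\lambda_1\le CN$. By (7), $N|Q|\ge\log N$.

Bernstein's inequality, (4) and a union bound now show that, with probability at least $1-C/N$, every call in Phase 1 has
$$\Delta\le C\sqrt{\log N/N}\quad\text{and}\quad\zeta^*\le3\log N.$$
Call this the *good event*. It depends only on $D_1$ and the answers in Phase 1. Its complement contributes at most $C/N\le C\delta^2$ to the cost, so we work on the good event from now on.

Lemma 15, (6) and (7) give, for every visited cube,
$$\sup_Q|q_Q-f|\le C\Big(\sqrt{\frac{\log N}{Ns^d}}+s^\beta+s^\kappa\Big)\le C_0s^\kappa. \tag{8}$$
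This defines $C_0$. There is no circularity, because the constants in (8) do not depend on which cubes are visited.

By (8), $g=\operatorname{sign}f$ on every decided cube. On an undecided cube, $\inf|f|\le2C_0s^\kappa$, so $|f|\le Cs$ throughout it. Hence $|f|\le Cs$ on every visited cube of side $s$. By Lemma 14, there are at most $Cs^{1-d}$ such cubes.

Using Lemma 15, (5) and $2-d-\kappa\le0$, the load of Phase 1 contributes at most
$$C\sum_s s^{1-d}\cdot s\cdot\frac{s^{-\kappa}\log N}N\le\frac{Cb^{2-d-\kappa}\log^2N}N\le Cb\delta^2\log^2N\le C\delta^2,$$
where the sum is over the dyadic sides between $b$ and $1$.

**Phase 2.** There are at most $Cb^{1-d}$ undecided cubes $Q$ of side $b$. By (8), $g=\operatorname{sign}f$ on $Q\setminus W_Q$, and
$$Q\cap\{|f|\le2C_0\gamma\}\subseteq W_Q\subseteq\{|f|\le4C_0\gamma\}. \tag{9}$$
We may disregard the sets $W_Q$ of volume zero. By (5) and (9), the load of Phase 2 contributes at most
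$$Cb^{1-d}\frac{\gamma}{\delta N}\le C\delta\gamma^2\le C\delta^2.$$

Condition on $D_1$ and the answers in Phase 1. The sets $W_Q$ are now fixed, while $D_2$ keeps its original law. Each call in Phase 2 thus has $\mathbb E\Delta^2\le C/N$ and $\mathbb E(\zeta^*)^2\le C$.

Put $v_Q=\tilde q_Q-q_Q^*$. By (9) and Lemma 14, $\sum_Q|W_Q|\le C\gamma$. Lemma 15 and (5) therefore give
$$\mathbb E\sum_Q\int_{W_Q}v_Q^2\le C\Big(\frac{b^{1-d}}N+\delta^2\gamma\Big)\le C\delta^2\gamma. \tag{10}$$

**From fits to predictions.** If $g(x)f(x)<0$ at $x\in W_Q$, then
$$|f(x)|\le|\tilde q_Q(x)-f(x)|\le|v_Q(x)|+C\delta.$$
So either $|f(x)|\le C\delta$ or $|f(x)|\le2|v_Q(x)|$. By Lemma 14, points of the first kind contribute at most $C\delta^2$ to the excess risk in total. By (10), it remains to prove
$$\int_{W_Q}|f|\,\mathbf 1\{|f|\le2|v_Q|\}\le\frac C\gamma\int_{W_Q}v_Q^2. \tag{11}$$

Where $|f|>C_0\gamma$, the integrand on the left is at most $4v_Q^2/(C_0\gamma)$.

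For the remaining points, recall that $|f|\le Cb$ on $Q$. For large $N$, Lemma 14 gives a coordinate direction in which $f$ is monotone on $Q$, with slope between $c$ and $L$ in absolute value. Consider a segment crossing $Q$ in that direction and containing a point with $|f|\le C_0\gamma$.

The part $I$ of this segment where $|f|\le2C_0\gamma$ is an interval. It lies in $W_Q$ by (9), and its length is at least $\min\{b/2,C_0\gamma/L\}\ge c\gamma$. Let $m=\sup_I|v_Q|$. The lower bound on the slope and the one-dimensional form of (6) give
$$\int_I|f|\,\mathbf 1\{|f|\le2m\}\le Cm^2\le\frac C\gamma\int_Iv_Q^2.$$
Integrating over these segments proves (11). The total cost is thus at most $C\delta^2\le Cr_N$. ∎

### A.3 Proof of Theorem 6, part 2

**Cautious monotonicity.** Suppose that $J$ exists. A case agreeing with $\mathbb C^*$ lies in no $M_j$ with $j\ge J$, so adding it preserves $J$, $N$ and $\omega$. If its input is outside $X_J$, the casebase passed to $\mathbb C_{N,\omega}$ is unchanged. Otherwise Theorem 9 applies.

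If $J$ does not exist, an agreeing case lies in no $M_j$, and again nothing changes.

**The value of $J$.** Let $m_j$ be the probability of $M_j$ under $P$, so $m_j\le L2^{-j}$. Let $\bar f$ be the average of $f$ over the face $x_1=0$. Since $|\partial_1f|\le L$,
$$m_j\ge\frac{2^{-j}}{2L}\big(1+(-1)^j\bar f-2L2^{-j}\big).$$
Choose a parity for which $(-1)^j\bar f\ge0$. For all large $j$ of this parity, $m_j\ge2^{-j}/(4L)$.

Let $j_0$ be the largest integer of this parity with $2^{10j_0/9}\le n/(8L)$. For large $n$,
$$2^{10j_0/9}\ge\frac n{40L}\qquad\text{and}\qquad nm_{j_0}\ge2\cdot2^{j_0/9}.$$
Hence $J$ exists and is at least $j_0$, except with probability at most $\exp(-cn^{1/10})$.

Call $j\ge j_0$ *plausible* if $nm_j\ge2^{j/9}/8$. A Poisson variable of mean $\mu<a$ is at least $a$ with probability at most $(e\mu/a)^a$. So each implausible $j\ge j_0$ has $\Pr(J=j)\le\exp(-2^{j/9})$. Summing, $J$ exists and is plausible except with probability at most $C/n$.

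For plausible $j$, the number $N_j=2^{10j/9}$ satisfies
$$\frac n{40L}\le N_j\le8Ln,\qquad m_j\ge\frac{2^{-j}N_j}{8n}\ge c2^{-j}. \tag{12}$$

**The seed.** Fix a plausible $j$. Condition on the numbers of cases in all $M_i$ with $i\ge j$, and suppose that they give $J=j$.

The cases in $M_j$ are then independent and identically distributed, and there is at least one. For each of them, $2^jx_1\bmod1$ has density at most $L2^{-j}/m_j\le C$. Adding an independent variable modulo one preserves this bound. Thus $\omega$ has conditional density at most $C$.

**Risk.** The cases in $X_j$ are independent of the conditioning and of $\omega$. After stretching, they form a casebase at time $N_j$ for a pair $(\tilde p,\tilde f)$. Here $\tilde f$ is the stretched $f$, and $\tilde p$ is the stretched $p$ multiplied by $(1-2^{1-j})n/N_j$. By (12), this pair is admissible with constant $40L^2$.

The excess risk on $X_j$ equals $N_j/n$ times the excess risk for this pair. Theorems 9 and 10, together with the bound on the density of $\omega$, show that its conditional expectation is at most $C(r_{N_j}+1/N_j)\le Cr_n$.

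The excess risk outside $X_j$ is at most $L2^{1-j}\le Cn^{-9/10}$. Since $\Lambda\ge5\beta/2$, we have $r_n\ge n^{-4/5}$. Both this term and the exceptional probability $C/n$ are therefore at most $Cr_n$. ∎

### A.4 Proof of Theorem 13

Put $v=V\log n$. If $v>n^{2/5}$, the result follows from Corollary 12. Assume that $v\le n^{2/5}$.

Use the construction of Section 5 with $K=1$, $\psi_1=1$ and
$$\delta=\varepsilon(n^2v)^{-1/6},\qquad\gamma=\frac1{100n\delta^2}=\frac{(v/n)^{1/3}}{100\varepsilon^2},$$
where $\varepsilon\le1/10$ is a small absolute constant. For large $n$, $2\delta\le\gamma\le\frac14$. Write $P_\pm$ for the two distributions and $\lambda^\pm$ for their intensities on all of $X\times Y$. Let $\nu^\pm$ be as in the proof of Lemma 7.

Let $\mathcal G_\pm$ be the set of functions with at most $V$ pieces and excess risk at most $\delta^2/25$ under $P_\pm$. These two sets are disjoint, because the region $|t|\le\delta/2$ alone gives $\mathcal E_{P_+}(h)+\mathcal E_{P_-}(h)\ge\delta^2/10$.

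Suppose, for a contradiction, that both risks are at most $\delta^2/625$. By Markov's inequality and the hypothesis on pieces,
$$\Pr\nolimits_{\lambda^\pm}(h_D\in\mathcal G_\pm)\ge0.95.$$

The intensities $\mu^\pm=\lambda^\pm+\nu^\mp$ coincide outside the window. The KL divergence between their Poisson laws is at most $(n/Z)\cdot2\gamma\cdot(2\delta)^2/8\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. It therefore suffices to prove
$$\Pr\nolimits_{\mu^\pm}(h_D\in\mathcal G_\pm)\ge0.8. \tag{13}$$
We treat the sign $+$; the other is symmetric.

**Covering the errors.** For $h\in\mathcal G_+$, the set $M(h)$ is a union of at most $V$ intervals. By (3), its length is at most $100n\delta^4$. Divide $[0,1]$ into $\lceil n\rceil$ equal cells, and let $S(h)$ be the union of the cells meeting $M(h)$.

The family $\mathcal S=\{S(h):h\in\mathcal G_+\}$ has at most $(\lceil n\rceil^2+1)^V\le e^{3v}$ members. Each satisfies
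$$\lambda^+(S\times Y)\le200n^2\delta^4+4V. \tag{14}$$

For $S\in\mathcal S$, let $E_S$ be the event that $h_D\in\mathcal G_+$ and $S(h_D)=S$. These events partition $\{h_D\in\mathcal G_+\}$. On $E_S$, every routine case with input outside $S$ agrees with $h_D$. By cautious monotonicity, adding such cases preserves $E_S$. Since $\nu^-$ is supported on routine cases, superposition gives
$$\Pr\nolimits_{\mu^+}(E_S)\ge\Pr\nolimits_{\lambda^++\mathbf 1_S\nu^-}(E_S)=\mathbb E_{\lambda^+}\big[\mathbf 1_{E_S}e^{\Phi_S}\big]. \tag{15}$$
Here, with $\rho=\nu^-/\lambda^+\in[0,3\delta]$, the Poisson log-likelihood ratio is
$$\Phi_S=\sum_{\alpha\in D\cap(S\times Y)}\log(1+\rho(\alpha))-\int_{S\times Y}\rho\,d\lambda^+.$$

**Bounding all likelihood ratios.** For $\theta\ge1$ and $\rho\ge0$ we have $(1+\rho)^{-\theta}-1+\theta\rho\le\theta^2\rho^2$. By (1) and (14),
$$\mathbb E_{\lambda^+}e^{-\theta\Phi_S}\le\exp\big(9\theta^2\delta^2(200n^2\delta^4+4V)\big).$$
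Take $\theta=100v$. Our choices give $vn^2\delta^6=\varepsilon^6$ and $vV\delta^2\le\varepsilon^2v^{5/3}n^{-2/3}\le\varepsilon^2$. For small enough $\varepsilon$, the last exponent is therefore at most $v$.

Markov's inequality yields $\Pr_{\lambda^+}(\Phi_S<-1/20)\le e^{-4v}$. So, except with probability at most $e^{-v}\le1/n$, every $S\in\mathcal S$ has $\Phi_S\ge-1/20$. Summing (15) over $S$ gives
$$\Pr\nolimits_{\mu^+}(h_D\in\mathcal G_+)\ge e^{-1/20}(0.95-1/n)\ge0.8.$$
This proves (13) and gives the contradiction. One of the two risks must exceed $\delta^2/625=c(n^2V\log n)^{-1/3}$. ∎
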